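# On the Risk of Estimates for Block Decreasing Densities with Log-Concave Conditionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density is block decreasing when the conditional density of each coordinate, given the others, is decreasing. Biau and Devroye showed that the $L_1$ minimax risk for such densities on the unit cube of $\mathbb R^d$, bounded by $B$, is of order $(S^d/n)^{1/(d+2)}$, where $S=\log(1+B)$. We ask what is gained when the conditionals are also log-concave, or $s$-concave with $s>-1$, as in several standard examples. With $N=n/S^{d-1}$, the risk becomes $N^{-2/(d+4)}$ for $d=2,3$, $N^{-1/4}\sqrt{\log(2+N)}$ for $d=4$, and $N^{-1/d}$ for $d\ge5$. If monotonicity is dropped, the same formulas hold with $N=n/B^{d-1}$. No histogram or variable kernel estimate with nonrandom parameters attains these rates. We construct one estimate that attains all of them, as well as the rate of Biau and Devroye, without knowing the class, $B$ or the support.

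**Keywords and phrases.** Multivariate density estimation, block decreasing density, log-concave conditionals, minimax risk, additive estimate, oracle inequality.

**2020 Mathematics Subject Classifications:** Primary 62G07, 62C20.

## §1. Introduction

The *conditionals* of a density $f$ on $(0,\infty)^d$ are, up to normalization, its restrictions to the lines parallel to the axes. When all of them are non-increasing, $f$ is *block decreasing*. Biau and Devroye (2003) illustrate this notion with the conditionally specified models of Arnold, Castillo, and Sarabia (1999). Such models often have a second shape property, which the definition ignores.

Call $g:\mathbb R\to[0,\infty)$ *$s$-concave* if $\{g>0\}$ is an interval on which $g^s/s$ is concave. For $s=0$, read $\log g$. The condition weakens as $s$ decreases. For $\theta>0$ and $a>1$, the exponential and Pareto conditional densities, proportional to
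$$\exp(-x_1-x_2-\theta x_1x_2)\qquad\text{and}\qquad(1+x_1+x_2+\theta x_1x_2)^{-a},$$
have $s$-concave conditionals with $s=0$ and $s=-1/a$, although neither is log-concave. Densities with log-concave conditionals are also those to which the Gibbs sampler of Gilks and Wild (1992) applies. How much does this property help in estimating $f$?

Fix $d\ge2$ and $s\in(-1,1]$. Let $B\ge2$, $S=\log(1+B)$ and $I_d=(0,1]^d$. Among the Borel densities that vanish off $I_d$ and are bounded by $B$, let $\mathcal F_B$ be the block decreasing ones, and let $\mathcal H_B$ be those that are $s$-concave on every line parallel to an axis. Set $\mathcal G_B=\mathcal F_B\cap\mathcal H_B$. For an estimate $f_n$ based on an i.i.d. sample $X_1,\ldots,X_n$, write
$$\mathcal R(f_n,\mathcal F)=\sup_{f\in\mathcal F}\mathbb E\|f_n-f\|,\qquad\mathcal R_n(\mathcal F)=\inf_{f_n}\mathcal R(f_n,\mathcal F),$$
where $\|\cdot\|$ is the $L_1$ norm. Lebesgue measure is denoted by $|\cdot|$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend on $d$ and $s$ only.

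Extending the univariate results of Birgé (1987a, 1987b), Biau and Devroye found the rate $(S^d/n)^{1/(d+2)}$ for $\mathcal F_B$. On the line, log-concavity gives the rate $n^{-2/5}$, free of $B$ (Devroye and Lugosi (2001)). For jointly log-concave densities, Kur, Dagan, and Rakhlin (2019) obtained $n^{-2/(d+4)}$ up to logarithmic factors. Their result does not cover our classes, whose level sets need not be convex. Other related work concerns monotone supports, for which the rate is $n^{-1/d}$ (Korostelev, Simar, and Tsybakov (1995)), and uniform estimation of the probabilities of sets with simple axis-parallel sections (Holzman, Moran, and Shlimovich (2026)). We know of no earlier study of the risk over $\mathcal G_B$ or $\mathcal H_B$.

Define the decreasing function
$$\psi(N)=\begin{cases}N^{-2/(d+4)}&\text{if }d=2,3,\\ N^{-1/4}\sqrt{\log(2+N)}&\text{if }d=4,\\ N^{-1/d}&\text{if }d\ge5.\end{cases}$$
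Our main result is that, for all $n\ge1$ and $B\ge2$,
$$\mathcal R_n(\mathcal G_B)\asymp\min\Big\{1,\psi\Big(\frac n{S^{d-1}}\Big)\Big\},\qquad\mathcal R_n(\mathcal H_B)\asymp\min\Big\{1,\psi\Big(\frac n{B^{d-1}}\Big)\Big\}.\tag1$$
Thus concavity removes exactly one of the $d$ factors $S$, and it is monotonicity that keeps the others logarithmic in $B$. Log-concavity along the axes gives the same exponent as joint log-concavity when $d\le4$, and a worse one when $d\ge5$.

The lower bounds are proved in section 2. In section 3, we show that additive estimates cannot improve on the exponent $1/(d+2)$. In section 4, we refine a geometric partition of Birgé's type according to the data, and obtain an $L_1$ oracle inequality that holds for all densities and has no logarithmic factor. In section 5, we deduce the upper bounds.

## §2. Minimax lower bounds

We use the following form of the lemma of Assouad (1983). Let $f_0$ be a density, and let $b_1,\ldots,b_M$ have disjoint supports, with $\int b_i=0$, $|b_i|\le f_0$ and $n\int b_i^2/f_0\le1/8$. Then the densities $f_\theta=f_0+\sum_i\theta_ib_i$, $\theta\in\{-1,1\}^M$, satisfy
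$$\mathcal R_n(\{f_\theta\})\ge\frac12\sum_i\|b_i\|.\tag2$$
Indeed, if $\theta$ and $\theta'$ differ in one place, then $\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\le1/(4n)$, so the laws of the two samples are within $1/2$ in total variation.

**Theorem 1.** *For all $n\ge1$ and $B\ge2$,*
$$\mathcal R_n(\mathcal G_B)\ge c\min\{1,\psi(n/S^{d-1})\},\qquad\mathcal R_n(\mathcal H_B)\ge c\min\{1,\psi(n/B^{d-1})\}.$$

**Proof.** We let the density bend sharply near a surface that is oblique to all the axes. This creates room for perturbations in all $d$ directions at once.

Set $u(x)=Bx_1\cdots x_d$ and $A=\{x\in I_d:u(x)<1\}$. A product of $d$ independent uniform variables has density $\log^{d-1}(1/y)/(d-1)!$. Hence, for every interval $J\subset(0,1)$,
$$|A|\ge\frac{1+\log B}B,\qquad|A|\asymp\frac{S^{d-1}}B,\qquad|\{x\in I_d:u(x)\in J\}|\ge c|J||A|.\tag3$$
Let $\Delta\subset\{1/2,1/4,\ldots\}$ have $L$ elements, and define
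$$w(u)=1-\frac1{4L}\sum_{\delta\in\Delta}\Big(1-\frac{1-u}\delta\Big)_+^2,\qquad0<u<1.$$
This function is concave and non-increasing, takes values in $[3/4,1]$, and equals $1$ for $u\le1/2$. Let $f_0=w(u)1_A/z$, where $z$ is the normalizing constant. Then $z\ge3|A|/4\ge1/B$.

The shells $E_\delta=\{x\in I_d:\delta/4<1-u<\delta/2\}$, $\delta\in\Delta$, are disjoint. On $E_\delta$, for every $j$,
$$zx_j\partial_jf_0=uw'(u)\le-\frac1{8L\delta},\qquad zx_j^2\partial_j^2f_0=u^2w''(u)\le-\frac1{4L\delta^2}.\tag4$$

For each $\delta$, choose $0<\rho_\delta\le1/(12d)$, put $\epsilon=\rho_\delta\delta$, and consider the product grid with nodes $e^{-i\epsilon}$, $i\ge0$, on each axis. Every box of this grid that meets $\{\delta/3<1-u<5\delta/12\}$ lies in $E_\delta$. By (3), the boxes lying in $E_\delta$ therefore have total volume at least $c\delta|A|$. Each has volume at most $\epsilon^d/B$, and its $j$-th side is at least $\epsilon x_j/2$ for any of its points $x$.

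Fix a smooth function $b\ne0$ with compact support in $(0,1)^d$, such that $\int b=0$ and $|b|,|\partial_jb|,|\partial_j^2b|\le1$. Let $k\in\{1,2\}$. The $b_i$ are the copies of $b$ rescaled to the boxes just described and multiplied by $\rho_\delta^k/(16Lz)$. By (4), every $f_\theta$ is block decreasing, with maximum $1/z\le B$. If $k=2$, it is also concave on every axis-parallel section of $A$, and so belongs to $\mathcal G_B$. The case $k=1$ will serve in section 3.

Put $N=n/S^{d-1}$. For a box in $E_\delta$, we have $n\int b_i^2/f_0\le CN\epsilon^d\rho_\delta^{2k}/L^2$. Thus there is a constant $c_0>0$ such that (2) applies whenever
$$N\delta^d\rho_\delta^{d+2k}\le c_0L^2\quad\text{for all }\delta\in\Delta,\tag5$$
and it then yields
$$\mathcal R_n(\{f_\theta\})\ge\frac cL\sum_{\delta\in\Delta}\delta\rho_\delta^k.\tag6$$

Take $k=2$, and suppose that $N$ is at least a large constant $N_0$. We choose the parameters as follows.

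- If $d\le3$, let $\Delta=\{1/2\}$ and $\rho_{1/2}=(c_0/N)^{1/(d+4)}$.
- If $d\ge5$, let $\Delta$ consist of the largest power of $2$ not exceeding $(c_0/N)^{1/d}$, and let $\rho_\delta=1/(12d)$.
- If $d=4$, let $L=\lfloor\frac18\log_2N\rfloor$, $\Delta=\{2^{-1},\ldots,2^{-L}\}$ and $\rho_\delta^2=\delta^{-1}(c_0L^2/N)^{1/4}$. Since $\rho_\delta^2\le CN^{-1/8}\sqrt{\log N}$, this choice is allowed.

In each case (5) holds, and (6) is at least $c\psi(N)$. For $N<N_0$, the family built for $N_0$ still satisfies (5) and gives a constant lower bound. This settles $\mathcal G_B$.

For $\mathcal H_B$, let $r=\lfloor B/2\rfloor$. Cut $I_d$ into $r^d$ equal cubes, and keep the $r^{d-1}$ cubes whose indices add up to a multiple of $r$. No axis-parallel line meets two of them. In each, place a rescaled copy, with mass $r^{1-d}$ and its own signs, of the family built above for $B=2$ and with $n/r^{d-1}$ in place of $n$. (That construction does not need $n$ to be an integer.)

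The resulting densities are bounded by $2r\le B$ and belong to $\mathcal H_B$. Each $\int b_i^2/f_0$ has been divided by $r^{d-1}$, while $\sum_i\|b_i\|$ is unchanged. Since $r\asymp B$, (2) gives the second bound. □

## §3. Additive estimates

An estimate is *additive* if $f_n(x)=n^{-1}\sum_iK(x,X_i)$ for a nonrandom measurable $K$, which may depend on $n$ and $B$. It is *regular* if $\mathbb E|K(x,X_1)|<\infty$ for all $x$ and all densities in the class (Devroye and Lugosi (2001)). The histogram and the variable kernel estimate that Biau and Devroye tune to $\mathcal F_B$ are both of this kind. The next proof uses the familiar fact that the bias of such an estimate is no larger on a convex hull than on the class itself (see Donoho and Johnstone (1998)).

**Theorem 2.** *Every regular additive estimate satisfies*
$$\mathcal R(f_n,\mathcal G_B)\ge c\min\big\{1,(S^{d-1}/n)^{1/(d+2)}\big\}.$$

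**Proof.** Let $\mathcal R=\mathcal R(f_n,\mathcal G_B)$. Take the family of section 2 with $k=1$, $\Delta=\{1/2\}$ and $\rho_{1/2}=\min\{1/(12d),(c_0/N)^{1/(d+2)}\}$. By (6), it suffices to show that the risk at each $f_\theta$ is at most $17\mathcal R$.

The density $f_\theta$ is a mixture of the uniform densities on the sets $\{f_\theta>t\}$, $0<t<1/z$. These sets contain $\{x\in I_d:u\le1/2\}$, whose volume is at least $(1+\log4)/(2B)>1/B$. The uniform densities thus belong to $\mathcal G_B$. The bias $\|\mathbb Ef_n-f\|$ is convex in $f$ and at most $\mathcal R$ on $\mathcal G_B$, so it is at most $\mathcal R$ at $f_\theta$.

For the variation, fix $x$ and put
$$D_m(f)=\mathbb E_f\Big|\sum_{i\le m}\big(K(x,X_i)-\mathbb E_fK(x,X_i)\big)\Big|.$$
This is non-decreasing and subadditive in $m$. The uniform density $g$ on $A$ belongs to $\mathcal G_B$, and $g\ge\frac34f_\theta$. A sample from $g$ can therefore be generated by labelling each index with probability $3/4$, drawing the labelled points from $f_\theta$, and drawing the others from $4g-3f_\theta$.

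With probability at least $1/2$, at least $n/2$ indices are labelled. Condition on the labels and the unlabelled points, and use $\mathbb E|Y-\mathbb EY|\le2\mathbb E|Y-t|$, valid for any constant $t$. This gives $D_n(f_\theta)\le8D_n(g)$. Integrating over $x$,
$$\mathbb E_{f_\theta}\|f_n-\mathbb E_{f_\theta}f_n\|\le8\,\mathbb E_g\|f_n-\mathbb E_gf_n\|\le16\mathcal R.\qquad\square$$

## §4. An adaptive piecewise multilinear estimate

The *roots* are the boxes $\prod_j(a_j,2a_j]$, where each $a_j$ is an integer power of $2$. They tile $(0,\infty)^d$. To *split* a box is to cut it into $2^d$ congruent children by halving each side. A *cell* is a root or a descendant of one. A *partition* is any family of cells obtained from the roots by finitely many splits.

Call a function *multilinear* if it is affine in each variable. For a cell $Q$, let $x\mapsto\tilde x$ be the coordinatewise affine map of $Q$ onto $(-1,1]^d$. For a finite signed measure $\nu$, put
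$$\Pi_Q\nu(x)=\frac{1_Q(x)}{|Q|}\int_Q\prod_{j=1}^d(1+3\tilde x_j\tilde y_j)\,\nu(dy).$$
On functions, $\Pi_Q$ is the orthogonal projection onto the multilinear functions on $Q$. It is a product of $d$ one-dimensional projections, each of norm at most $2$ in $L_1$ and in $L_\infty$. Also, $\|\Pi_Q\nu\|\le2^d|\nu|(Q)$.

Let $\mu$ be the law of $X_1$ and $\mu_n$ the empirical measure. For a partition $\mathcal P$, define
$$f_{n,\mathcal P}=\sum_{Q\in\mathcal P}\Pi_Q\mu_n,\qquad f_{\mathcal P}=\sum_{Q\in\mathcal P}\Pi_Q\mu,\qquad V_n(\mathcal P)=\sum_{Q\in\mathcal P}\sqrt{\frac{\mu_n(Q)}n}.$$
Following the comparison principle of Goldenshluger and Lepski (2011), set
$$\Gamma(\mathcal P)=\sup_{\mathcal P'\text{ refining }\mathcal P}\big\{\|f_{n,\mathcal P'}-f_{n,\mathcal P}\|-\kappa V_n(\mathcal P')\big\}+2\kappa V_n(\mathcal P),$$
where $\kappa=\kappa(d)$ is the constant of lemma 1 below. Let $\hat{\mathcal P}$ minimize $\Gamma$ to within $1/n$. Our estimate is $\hat f_n=f_{n,\hat{\mathcal P}}$. We do not optimize $\kappa$ or discuss computation.

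Write $e(f,Q)$ for the distance in $L_1(Q)$ from $f$ to the multilinear functions.

**Theorem 3.** *For every density $f$ on $(0,\infty)^d$ and every $n\ge1$,*
$$\mathbb E\|\hat f_n-f\|\le C\inf_{\mathcal P}\sum_{Q\in\mathcal P}\Big[e(f,Q)+\min\Big\{\mu(Q),\sqrt{\frac{\mu(Q)}n}\Big\}\Big],$$
*where $C$ depends on $d$ only.*

Selection among dyadic piecewise polynomials is well understood for quadratic loss (Akakpo (2012)). In $L_1$, it matters that each cell is charged according to its own mass. A charge of $\sqrt{\#\mathcal P/n}$ would give only $n^{-1/(d+1)}$ for the uniform density on the set $A$ of section 2. Theorem 3 rests on the following uniform bound.

**Lemma 1.** *There are a constant $\kappa=\kappa(d)$ and a random variable $Z\ge0$, with $\mathbb EZ\le C/\sqrt n$, such that almost surely*
$$\|f_{n,\mathcal P}-f_{\mathcal P}\|\le\kappa V_n(\mathcal P)+Z\quad\text{for all partitions }\mathcal P.$$

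**Proof.** We use two facts about $Y=\sup_h|\int h\,d(\mu_n-\mu)|$, where $h$ ranges over a countable class.

(a) For a VC subgraph class with envelope $F$, we have $\mathbb EY\le C(\int F^2d\mu/n)^{1/2}$, where $C$ depends only on the VC index (van der Vaart and Wellner (1996), theorems 2.6.7 and 2.14.1).

(b) If $|h|\le b$ and $\int h^2d\mu\le v$ for all $h$, then $\mathbb P\{Y>2\mathbb EY+C\sqrt{vt/n}+Cbt/n\}\le e^{-t}$ for $t>0$, with $C$ universal. This is Talagrand's inequality; see Bousquet (2002).

*Transfer to the unit interval.* Give each cell $Q$ a closed interval $I_Q\subset[0,1]$ of length $\mu(Q)$. The intervals of the roots are laid end to end from $0$, and those of the children of $Q$ subdivide $I_Q$. Let $\tau(x)$ be the point common to all $I_Q$ with $x\in Q$.

The endpoints of the $I_Q$ are dense, and each endpoint $a$ satisfies $\mathbb P\{\tau(X_1)<a\}\le a\le\mathbb P\{\tau(X_1)\le a\}$. So $\tau(X_1)$ is uniform. Let $\nu_n$ be the empirical measure of the $\tau(X_i)$. Almost surely, it charges no endpoint and no dyadic rational, and $\nu_n(I_Q)=\mu_n(Q)$ for all $Q$.

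Let $M\ge1$ be a constant, to be chosen later. If $n<M$, take $Z=2^{d+1}$. Otherwise, let $\ell$ be the largest integer with $2^{-\ell}\ge M/n$. For $0\le k\le\ell$, let $\mathcal J_k$ be the family of closed dyadic subintervals of $[0,1]$ of length $2^{-k}$, and put $\sigma_k=\sqrt{2^{-k}/n}$. With $3J$ denoting the concentric triple of $J$, define
$$\xi_Q=\|\Pi_Q(\mu_n-\mu)\|,\qquad\zeta_J=\big|\nu_n(J)-|J|\big|+\sup\{\xi_Q:I_Q\subset3J\}.$$

By duality, $\xi_Q$ is the supremum of $\int\Pi_Qg\,d(\mu_n-\mu)$ over a countable set of functions $|g|\le1$. The functions $\Pi_Qg$ are multilinear on a box and zero outside it, so they form a VC subgraph class. Those with $I_Q\subset3J$ have envelope $2^d1_{\{\tau\in3J\}}$. By (a), $\mathbb E\zeta_J\le C\sigma_k$ for $J\in\mathcal J_k$.

Let $\mathcal A\subset\mathcal J_k$ have $m$ elements. The intervals $3J$ have bounded overlap, so (b) applies to $\sum_{J\in\mathcal A}\zeta_J$ with $b\le C$ and $v\le Cm2^{-k}$. As $1/n\le\sigma_k$,
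$$\mathbb P\Big\{\sum_{J\in\mathcal A}\zeta_J>C_1\sigma_k(m+t)\Big\}\le e^{-t},\tag7$$
where $C_1\ge1$ depends on $d$ but not on $M$.

*A bound for all trees.* A *tree* is a nonempty set $T\subset\bigcup_{k\le\ell}\mathcal J_k$ that is closed under taking parents. Put $T_k=T\cap\mathcal J_k$ and $W(T)=\sum_k\sigma_k\#T_k$. There are at most $4^p$ trees with $p$ elements. Taking $t=2\#T+y$ in (7) and summing over trees, we see that
$$Z_k=\max_T\Big(\frac1{C_1\sigma_k}\sum_{J\in T_k}\zeta_J-3\#T\Big)_+$$
satisfies $\mathbb P\{Z_k>y\}\le2e^{-y}$.

For any tree $T$, apply the definition of $Z_k$ to $T$ cut off at level $k$, and add over $k$. Since $\sum_{k\ge i}\sigma_k\le4\sigma_i$,
$$\sum_{J\in T}\zeta_J\le12C_1W(T)+Z^*,\tag8$$
where $Z^*=C_1\sum_k\sigma_kZ_k$ has mean at most $8C_1/\sqrt n$.

*From partitions to trees.* Given $\mathcal P$, let $T$ be the tree of those $J$ that contain an endpoint of some $I_Q$, $Q\in\mathcal P$. If $2^{-k-1}<\mu(Q)\le2^{-k}$ with $k<\ell$, then $\xi_Q\le\zeta_J$ for a $J\in T_k$ containing the left endpoint of $I_Q$. Each $J$ is used in this way at most twice.

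The intervals of the remaining cells are covered by $T_\ell$. For these cells, $\xi_Q\le2^d(\mu_n(Q)+\mu(Q))$, so together they contribute at most $2^d\sum_{J\in T_\ell}(\zeta_J+2|J|)$. Since $2^{-\ell}\le\sqrt{2M}\sigma_\ell$, (8) gives
$$\|f_{n,\mathcal P}-f_{\mathcal P}\|=\sum_{Q\in\mathcal P}\xi_Q\le C\big(\sqrt M\,W(T)+Z^*\big).\tag9$$

It remains to bound $W(T)$ by the observable quantity $V_n(\mathcal P)$. For $J\in T_k$, divide the inequality $2^{-k}\le\min\{\nu_n(J),2^{-k}\}+\zeta_J$ by $\sqrt{n2^{-k}}\ge\sqrt M$. This gives
$$\sigma_k\le\frac{2^{k/2}}{\sqrt n}\min\{\nu_n(J),2^{-k}\}+\frac{\zeta_J}{\sqrt M}.$$
For $Q\in\mathcal P$, the interior of $I_Q$ meets at most two members of $T_k$. Therefore
$$\sum_{J\in T_k}\min\{\nu_n(J),2^{-k}\}\le2\sum_{Q\in\mathcal P}\min\{\mu_n(Q),2^{-k}\}.$$
Using $\sum_k2^{k/2}\min\{p,2^{-k}\}\le8\sqrt p$ and (8), we obtain
$$W(T)\le16V_n(\mathcal P)+\frac{12C_1W(T)+Z^*}{\sqrt M}.$$
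The choice $\sqrt M=24C_1$ yields $W(T)\le32V_n(\mathcal P)+Z^*$. Substitute this in (9). □

**Proof of theorem 3.** Fix $\mathcal P$, and let $\mathcal P^*$ be the common refinement of $\mathcal P$ and $\hat{\mathcal P}$. Each of its cells belongs to one of the two, so $V_n(\mathcal P^*)\le V_n(\mathcal P)+V_n(\hat{\mathcal P})$. Comparing both estimates with $f_{n,\mathcal P^*}$, we get
$$\|\hat f_n-f_{n,\mathcal P}\|\le\Gamma(\hat{\mathcal P})+\Gamma(\mathcal P)\le2\Gamma(\mathcal P)+1/n.$$
If $\mathcal P'$ refines $\mathcal P$, then $\|f_{\mathcal P'}-f_{\mathcal P}\|\le2^d\|f-f_{\mathcal P}\|$. Lemma 1 thus gives
$$\Gamma(\mathcal P)\le2^d\|f-f_{\mathcal P}\|+3\kappa V_n(\mathcal P)+2Z.$$
Moreover, $\|f-f_{\mathcal P}\|\le(1+2^d)\sum_Qe(f,Q)$. One more use of lemma 1 shows that
$$\|\hat f_n-f\|\le C\Big(\sum_{Q\in\mathcal P}e(f,Q)+V_n(\mathcal P)+Z+\frac1n\Big).$$
Since $n\mu_n(Q)$ is an integer, $\sqrt{\mu_n(Q)/n}\le\mu_n(Q)$. With Jensen's inequality, this gives $\mathbb EV_n(\mathcal P)\le\sum_Q\min\{\mu(Q),\sqrt{\mu(Q)/n}\}$. The last sum is at least $1/\sqrt n$, so it absorbs $\mathbb EZ+1/n$. □

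## §5. Minimax optimality of the adaptive estimate

The next theorem completes the proof of (1). Recall that $\hat f_n$ depends on neither $B$ nor $s$.

**Theorem 4.** *For all $n\ge1$ and $B\ge2$,*
$$\begin{aligned}\mathcal R(\hat f_n,\mathcal G_B)&\le C\min\{1,\psi(n/S^{d-1})\},\\ \mathcal R(\hat f_n,\mathcal H_B)&\le C\min\{1,\psi(n/B^{d-1})\},\\ \mathcal R(\hat f_n,\mathcal F_B)&\le C\min\{1,(S^d/n)^{1/(d+2)}\}.\end{aligned}$$

Since the classes grow as $s$ decreases, we may assume that $-1<s<0$. Put $\phi(t)=\min\{t,\sqrt t\}$. For $g\ge0$ on $I_d$, call $e(g,Q)+\phi(\int_Qg)$ the *cost* of a cube $Q$. It is at most $2\int_Qg$. Let $\Lambda(g)$ be the infimum of the total cost over all finite partitions of $I_d$ into dyadic cubes.

For a root $R$, let $g_R$ be the function $n|R|f1_R$, carried to $I_d$ by rescaling and translating the coordinates. Theorem 3 implies that
$$\mathbb E\|\hat f_n-f\|\le\frac Cn\sum_R\Lambda(g_R),\tag{10}$$
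because the roots left unsplit can be taken to have arbitrarily small total mass.

We need three lemmas. In the first two, $g$ is a Borel function that vanishes off $I_d$ and is $s$-concave on all axis-parallel lines. Thus $g^s$, with values in $(0,\infty]$, is convex on these lines. Dilations $\lambda Q$ of a cube are concentric. The first lemma is a measure-theoretic version of the classical local boundedness of separately convex functions.

**Lemma 2.** *There is $\eta=\eta(d,s)>0$ with the following property. Let $Q$ be a cube and $t>0$. If $|g/t-1|\le\eta$ on $3Q$ outside a set of measure at most $\eta|3Q|$, then $0<\sup_Qg\le2\inf_Qg$.*

**Proof.** Suppose that $\chi$ is convex and $|\chi|\le\omega$ on $[-3,3]$ outside a set of measure less than $1/2$. Choose $a'\in(-3,-5/2)$, $a\in(-3/2,-1)$ and $b\in(1,3/2)$ at which $|\chi|\le\omega$. For $|x|\le1$, convexity gives
$$\omega\ge\chi(x)\ge-\omega-2\omega\frac{x-a}{a-a'}\ge-6\omega.$$

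Apply this to $\chi=(g/t)^s-1$, with $\omega=C\eta$, along the lines in the first direction. By Markov's inequality, the hypothesis fails on at most a fraction $12\eta$ of the lines through $3Q$. So, for *every* $x_1$ in the first side of $Q$, we have $|\chi|\le6\omega$ outside a fraction $12\eta$ of the corresponding slice of $3Q$.

Repeat the argument within that slice, and so on. If $12^d\eta<1$, we find that $|\chi|\le6^d\omega$ everywhere on $Q$. Take $\eta$ small enough. □

**Lemma 3.** *If $g\le H$ and $\int g\le m$, then $\Lambda(g)\le Cm\,\psi(m^d/H^{d-1})$.*

**Proof.** Put $N=m^d/H^{d-1}$. As $\Lambda(g)\le2m$, we may assume that $N\ge1$.

For a cube $Q$ of side $h$, let $\operatorname{Var}(g,Q)$ be the variation of $g$ along the segments of $Q$ parallel to an axis, integrated over the other coordinates and summed over the $d$ axes. Changing one coordinate at a time gives the Poincaré inequality
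$$\inf_t\int_Q|g-t|\le h\operatorname{Var}(g,Q),\tag{11}$$
which uses no concavity. Our $g$ is unimodal on each line. Hence, for $0<\alpha\le1$ and any family of cubes with bounded overlap,
$$\sum_Q\operatorname{Var}(g^\alpha,Q)\le CH^\alpha.\tag{12}$$
Only finitely many values of $\alpha$, determined by $d$, will be used.

*A Whitney decomposition.* Call a dyadic cube $Q\subset I_d$ *flat* if $0<\sup_{5Q}g\le2\inf_{5Q}g$. The cube $I_d$ is not flat. Let $\mathcal W$ be the family of maximal flat cubes. These are disjoint. By lemma 2 and Lebesgue's differentiation theorem, they cover almost all of $\{g>0\}$. For $Q\in\mathcal W$ of side $h_Q$, write
$$m_Q=\int_Qg,\qquad g_Q=\frac{m_Q}{h_Q^d},\qquad\omega_Q=\frac{\operatorname{Var}(g,3Q)}{g_Qh_Q^{d-1}}.$$
On $5Q$ we have $g_Q/2\le g\le2g_Q$, and so $\omega_Q\le C$.

The parent $P$ of $Q$ is not flat. By lemma 2, for every $t>0$, we have $|g/t-1|>\eta$ on more than a fraction $\eta$ of $15P$. It follows that
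$$\int_{15P}|g^\alpha-t^\alpha|\ge cg_Q^\alpha h_Q^d$$
for $t\ge g_Q/4$. For $0\le t<g_Q/4$, the same bound follows by integrating over $Q$ alone. By (11), $g_Q^\alpha h_Q^{d-1}\le C\operatorname{Var}(g^\alpha,15P)$. Summing over the cubes of a given side $h$ and using (12),
$$\sum_{h_Q=h}m_Q^\alpha\le CH^\alpha h^{d\alpha-d+1}.\tag{13}$$

If $Q,Q'\in\mathcal W$ and $3Q$ meets $3Q'$, then $h_{Q'}>h_Q/8$. Otherwise the parent $P'$ of $Q'$ would satisfy $5P'\subset5Q$ and be flat. The cubes $3Q$ of all sizes together therefore have bounded overlap. Since $g\asymp g_Q$ on $3Q$, (12) yields
$$\sum_{Q\in\mathcal W}\omega_Qg_Q^\alpha h_Q^{d-1}\le CH^\alpha.\tag{14}$$

*The cost of a flat cube.* Cut $Q\in\mathcal W$, of side $h$, into $r^d$ equal cubes, where $r$ is a power of $2$. Let $I$ be the trace of $Q$ on an axis-parallel line, and let $v\le4g_Q$ be the variation of $g$ on $3I$.

The convex function $g^s$ oscillates by at most $Cg_Q^{s-1}v$ on $3I$. On $I$, its right derivative is thus monotone and bounded in absolute value by $Cg_Q^{s-1}v/h$. Consequently $g'=s^{-1}g^{1-s}(g^s)'$ has variation at most $Cv/h$ on $I$. So $g$ is within $C(h/r)^2v/h$, in $L_1(I)$, of a function that is affine on each of the $r$ subintervals.

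Let $\Pi_j$ be the piecewise affine projection in direction $j$. The identity
$$\mathrm{Id}-\Pi_1\cdots\Pi_d=\sum_j\Pi_1\cdots\Pi_{j-1}(\mathrm{Id}-\Pi_j)$$
shows that the errors $e$ of the subcubes add up to at most $Chr^{-2}\operatorname{Var}(g,3Q)$. By the Cauchy-Schwarz inequality, their total cost is at most $C\omega_Qm_Qr^{-2}+\sqrt{r^dm_Q}$. When $r=1$, the last term can be replaced by $\phi(m_Q)$. The smallest admissible $r\ge(\omega_Q^2m_Q)^{1/(d+4)}$ gives a cost of at most
$$C\big(\phi(m_Q)+\omega_Q^{d/(d+4)}m_Q^\beta\big),\qquad\beta=\frac{d+2}{d+4}.$$

*Summation.* Put $h_0=H^{-1/d}$ and $h_1=m/H$, so that $h_1/h_0=N^{1/d}\ge1$. Subdivide as above the finitely many $Q\in\mathcal W$ with $h_Q>h_0$, and complete them to a finite partition. By (13) with $\alpha=1$, the added cubes have total mass at most $CHh_0=CmN^{-1/d}\le Cm\psi(N)$. Therefore
$$\Lambda(g)\le Cm\psi(N)+C\sum_{h_Q>h_0}\big(\phi(m_Q)+\omega_Q^{d/(d+4)}m_Q^\beta\big).\tag{15}$$

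Let $\gamma=(4-d)/(d+4)$. By (13), $\sum_{h_Q=h}m_Q^\beta\le CH^\beta h^\gamma$. For $h>h_1$, we use instead Hölder's inequality and (13) with $\alpha=1/3$:
$$\sum_{h_Q=h}m_Q^\beta\le\Big(\sum_{h_Q=h}m_Q^{1/3}\Big)^{\frac3{d+4}}m^{\frac{d+1}{d+4}}\le CH^\beta h_1^\gamma\Big(\frac{h_1}h\Big)^{\frac{2d-3}{d+4}}.$$
Adding over dyadic $h$, we obtain
$$\sum_{h_Q>h_0}m_Q^\beta\le\begin{cases}CH^\beta h_1^\gamma=CmN^{-2/(d+4)}&\text{if }d\le3,\\ CH^{3/4}\log(2+N)&\text{if }d=4,\\ CH^\beta h_0^\gamma=CmN^{-1/d}&\text{if }d\ge5.\end{cases}\tag{16}$$
Since $\phi(m_Q)\le m_Q^\beta$ and $\omega_Q\le C$, this proves the lemma for $d\ne4$.

Let $d=4$. By (13) with $\alpha=1/2$, the terms $\phi(m_Q)$ in (15) add up to at most $CH^{1/2}/h_0=CH^{3/4}$. Inequality (14) with $\alpha=3/4$ reads $\sum_Q\omega_Qm_Q^{3/4}\le CH^{3/4}$. With (16) and the Cauchy-Schwarz inequality, it gives
$$\sum_{h_Q>h_0}\omega_Q^{1/2}m_Q^{3/4}\le CH^{3/4}\sqrt{\log(2+N)}=Cm\psi(N).\qquad\square$$

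The last lemma adds up the contributions of the roots. For a multi-index $\mathbf k$, let $\underline{\mathbf k}$ be the sum of its components.

**Lemma 4.** *Let $\varphi>0$ be non-increasing, and suppose that $\Phi(t)=t\varphi(t)$, with $\Phi(0)=0$, satisfies $\Phi(\lambda t)\le\sqrt\lambda\,\Phi(t)$ for $\lambda\le1$. Let $1\le D\le d$. Suppose that the numbers $p_{\mathbf k}$, $\mathbf k\in\{1,2,\ldots\}^D$, satisfy $0\le p_{\mathbf k}\le B2^{-\underline{\mathbf k}}$ and $\sum p_{\mathbf k}\le2^d$. Then*
$$\sum_{\mathbf k}\Phi(np_{\mathbf k})\le Cn\,\varphi(n/S^D).$$

**Proof.** Let $N=n/S^D\le n$. There are at most $CS^D$ indices with $\underline{\mathbf k}\le2\log_2B$. For these, use $\Phi(t)\le(N+t)\varphi(N)$. The others have $p_{\mathbf k}\le2^{-\underline{\mathbf k}/2}$, so that $\Phi(np_{\mathbf k})\le2^{-\underline{\mathbf k}/4}n\varphi(N)$. □

**Proof of theorem 4.** The right side of (10) is always at most $2C$, which accounts for the minima.

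Let $f\in\mathcal H_B$ and $N=n/B^{d-1}$. Apply lemma 3 to $g_R$ with $H=nB|R|$ and $m=n$. Since $\psi(\lambda N)\le C\lambda^{-1/(2d)}\psi(N)$ for $\lambda\ge1$,
$$\Lambda(g_R)\le Cn\psi(N/|R|^{d-1})\le Cn\psi(N)|R|^{(d-1)/(2d)}.$$
The last factor is summable over the roots in $I_d$, and (10) gives the bound for $\mathcal H_B$.

Next, let $f\in\mathcal F_B$. If $R\subset I_d$ has lower corner $a=(2^{-k_1},\ldots,2^{-k_d})$, put $q_{\mathbf k}=2^{-\underline{\mathbf k}}f(a)$. Then $g_R\le H:=nq_{\mathbf k}$. Also $\sum q_{\mathbf k}\le2^d$, because $f\ge f(a)$ on $\prod_j(a_j/2,a_j]$ and these boxes are disjoint.

By (11), cutting $I_d$ into $r^d$ equal cubes costs at most $dH/r+\sqrt{r^dH}$. Together with $\Lambda(g_R)\le2H$, this gives $\Lambda(g_R)\le CH^{(d+1)/(d+2)}$. Lemma 4 with $D=d$ and $\varphi(t)=t^{-1/(d+2)}$ yields the bound for $\mathcal F_B$.

Finally, let $f\in\mathcal G_B$ and $\Phi(t)=t\psi(t)$. Lemma 3 with $m=H=nq_{\mathbf k}$ gives $\Lambda(g_R)\le C\Phi(nq_{\mathbf k})$. Fix $k_2,\ldots,k_d$, and suppose that $p=\max_{k_1}q_{\mathbf k}$ is positive and attained at $k_1=k^*$. We claim that
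$$q_{\mathbf k}\le Cp\,2^{-c|k_1-k^*|}.\tag{17}$$

To see this, consider the convex non-decreasing function
$$\chi(t)=\Big(\frac{f(t2^{-k^*},a_2,\ldots,a_d)}{f(2^{-k^*},a_2,\ldots,a_d)}\Big)^s.$$
We have $\chi(1)=1$, and $q_{\mathbf k}=pt\chi(t)^{1/s}$ at $t=2^{k^*-k_1}$. Maximality of $p$ gives $\chi(1/2)\ge2^s$. By convexity, $\chi\ge2^{1+s}-1>0$ on $(0,1/2]$, which proves (17) for $k_1>k^*$.

If $k^*>1$, maximality also gives $\chi(2)\ge2^{-s}>1$. Then $\chi(t)\ge ct$ for $t\ge2$, so $q_{\mathbf k}\le Cpt^{1+1/s}$. As $1+1/s<0$, this proves (17) for $k_1<k^*$.

By (17), $\sum_{k_1}\Phi(nq_{\mathbf k})\le C\Phi(np)$. The maxima $p$, indexed by $(k_2,\ldots,k_d)$, satisfy the hypotheses of lemma 4 with $D=d-1$. Hence $\sum_R\Lambda(g_R)\le Cn\psi(n/S^{d-1})$, and (10) finishes the proof. □

**Remark. On unknown supports.** The bound of theorem 3 is unchanged when the coordinates are multiplied by powers of $2$. Theorem 4 therefore holds, with the same estimate, for densities of the same shapes on any box $\prod_j(0,l_j]$, with $B=2^dl_1\cdots l_d\sup f$.

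**Remark. On histograms.** Theorem 2 is sharp. Cut every root into $r^d$ equal boxes. On $\mathcal G_B$, the ordinary histogram on these boxes has bias at most $d\sum q_{\mathbf k}/r\le C/r$, by (11). Its variation is at most $\sum\sqrt{r^dq_{\mathbf k}/n}\le C\sqrt{r^dS^{d-1}/n}$, by (17) and lemma 4 with $\varphi(t)=t^{-1/2}$. Optimizing $r$ gives the bound of theorem 2. A fixed geometric partition thus captures the saving of one factor $S$, but none of the improvement in the exponent.

## §6. References

N. Akakpo, "Adaptation to anisotropy and inhomogeneity via dyadic piecewise polynomial selection," *Mathematical Methods of Statistics*, vol. 21, pp. 1–28, 2012.

B. C. Arnold, E. Castillo, and J. M. Sarabia, *Conditional Specification of Statistical Models*, Springer-Verlag, New York, 1999.

P. Assouad, "Deux remarques sur l'estimation," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 296, pp. 1021–1024, 1983.

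G. Biau and L. Devroye, "On the risk of estimates for block decreasing densities," *Journal of Multivariate Analysis*, vol. 86, pp. 143–165, 2003.

L. Birgé, "Estimating a density under order restrictions: nonasymptotic minimax risk," *Annals of Statistics*, vol. 15, pp. 995–1012, 1987a.

L. Birgé, "On the risk of histograms for estimating decreasing densities," *Annals of Statistics*, vol. 15, pp. 1013–1022, 1987b.

O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *Comptes Rendus Mathématique*, vol. 334, pp. 495–500, 2002.

L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer-Verlag, New York, 2001.

D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Annals of Statistics*, vol. 26, pp. 879–921, 1998.

W. R. Gilks and P. Wild, "Adaptive rejection sampling for Gibbs sampling," *Applied Statistics*, vol. 41, pp. 337–348, 1992.

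A. Goldenshluger and O. Lepski, "Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality," *Annals of Statistics*, vol. 39, pp. 1608–1632, 2011.

R. Holzman, S. Moran, and A. Shlimovich, "Uniform laws of large numbers in product spaces," arXiv:2603.24493, 2026.

A. P. Korostelev, L. Simar, and A. B. Tsybakov, "Efficient estimation of monotone boundaries," *Annals of Statistics*, vol. 23, pp. 476–489, 1995.

G. Kur, Y. Dagan, and A. Rakhlin, "Optimality of maximum likelihood for log-concave density estimation and bounded convex regression," arXiv:1903.05315, 2019.

A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer-Verlag, New York, 1996.
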